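# Root Systems and Exact Gait Reductions in Reciprocal Central Pattern Generator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hexapod central pattern generator (CPG) of Namura and Nakao has an invariant plane of gaits, on which six phase equations reduce to two. We ask which other networks have such a reduction. We consider connected networks of phase oscillators whose links obey action and reaction and have nonzero first harmonics, and affine families of gaits on which no phase difference is constant. Under these assumptions, we classify all invariant families. The oscillators must be arranged as a saturated set of weights of a root system, the frequencies must be affine on this set, and the coupling across the $k$th gap of a root string of $n$ oscillators must be proportional to $k(n-k)$. We list the arrangements that allow uniform coupling strengths, which include exceptional ones with 27 and 56 oscillators, and all arrangements of six oscillators. We also extend the hexapod network to $2n$ legs and, in the range where the coupling functions are nonincreasing, bound its gait transitions by scalar equations independent of $n$.

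## I. Introduction

A walking animal or robot changes its gait by changing the phase lags between its legs. These lags are often generated by a network of oscillators, the *central pattern generator* (CPG) [1,2]. For weak coupling, each oscillator can be described by its phase [3], and gait transitions become a problem about phase equations [4].

Namura and Nakao [5] proposed a ladder of six oscillators with a useful property. If all left–right lags equal $\alpha$ and all lags between successive legs on one side equal $\beta$, then this remains true while $\alpha$ and $\beta$ evolve. The wave, tetrapod, and tripod gaits lie in this plane, and the transitions between them obey two independent scalar equations. It is natural to ask why this network has such a plane, and which other networks have one.

The established theory of invariant subspaces in networks concerns synchrony, $\theta_u=\theta_v$ [6,7], and anti-synchrony, $\theta_u=-\theta_v$ [8–10]. The closest classification is that of Neuberger, Sieben, and Swift [9]. They proved that these relations describe all subspaces that are invariant for every odd coupling function and every odd internal dynamics. In a phase model, however, the internal dynamics is only a rotation, and more subspaces can be invariant. Indeed, relative to the mean phase, the hexapod plane is a proper subspace of the three-dimensional space cut out by its anti-synchrony relations. Exact reductions of another kind rely on mean-field coupling of a special functional form [11,12].

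Here we classify the invariant affine families on which no two oscillators are locked. The graph may be any connected graph and every link may have its own coupling function, provided that the links are reciprocal and have nonzero first harmonics. We assume no symmetry, and we find that invariance forces the family to have the symmetry of a Weyl group. For a common odd coupling function with positive weights and equal frequencies, we also show that a reduction valid for every such function cannot be curved.

Several ingredients are familiar from linear problems. The numbers $k(n-k)$ are the squared matrix elements of the $\mathfrak{sl}_2$ raising operator, and they occur in optimally weighted paths [13] and quantum spin chains [14]. Minuscule weights arise in other combinatorial classifications, such as Proctor's [15]. We use the standard theory of root systems [16,17]. To our knowledge, it has not been observed that invariance in a nonlinear oscillator network forces this structure.

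Section II derives the classification, and Sec. III specializes it to simple couplings. Section IV treats legged robots, and Sec. V concludes. Appendix A shows that each assumption is needed. Each theorem is stated at the end of the derivation that proves it.

## II. Reciprocal CPG Network

### A. Phase dynamics

We consider $N\ge2$ oscillators on a connected simple graph, obeying

$$
\dot\theta_v=\omega_v+\sum_{u\sim v}\Gamma_{vu}(\theta_v-\theta_u). \tag{1}
$$

The phases are lifted to $\mathbb R$. The phase coupling functions (PCFs) $\Gamma_{vu}$ are smooth and $2\pi$-periodic, with Fourier coefficients $\hat\Gamma_{vu}(m)$. We absorb their mean values into the frequencies $\omega_v$. For every link, we assume:

- **(A1)** Reciprocity: $\Gamma_{uv}(\varphi)=-\Gamma_{vu}(-\varphi)$.
- **(A2)** A nonzero first harmonic: $\hat\Gamma_{vu}(1)\neq0$.

In Ref. [5], the sign of each reverse link is $+1$ for an odd PCF and $-1$ for an even PCF. Both rules are instances of (A1), and the PCFs used there satisfy (A2).

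### B. Gait families

A *gait family* is an affine subspace of $\mathbb R^N$ that is closed under common phase shifts. It can be written as

$$
\theta_v=\phi+\psi_v+p_v\cdot x\qquad(\phi\in\mathbb R,\ x\in\mathbb R^d), \tag{2}
$$

where the offsets $\psi_v$ are fixed and the points $p_v$ affinely span $\mathbb R^d$. We call $P=\{p_v\}$ the *shape* of the family. For the hexapod plane, it is a $2\times3$ rectangle. Our last assumption is:

- **(A3)** The family is *unlocked*: the points $p_v$ are distinct, i.e., no difference $\theta_v-\theta_u$ is constant on the whole family.

Individual gaits in an unlocked family, such as the tripod gait, may still have synchronized legs.

The shape is defined up to an affine transformation, which we use to impose

$$
\sum_{p\in P}p=0,\qquad \sum_{p\in P}pp^{\top}=I. \tag{3}
$$

We label the oscillators by their points and set $G_{pq}(\varphi)=\Gamma_{pq}(\varphi+\psi_p-\psi_q)$. These functions also satisfy (A1) and (A2). For unlinked pairs, we set $G_{pq}=0$. The family is invariant if and only if the velocity

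$$
f_p(x)=\omega_p+\sum_qG_{pq}\big((p-q)\cdot x\big) \tag{4}
$$

is an affine function of $p\in P$ for every $x$.

For $r\ne0$, let $r^\vee=2r/|r|^2$, and let $s_r(p)=p-(p\cdot r^\vee)r$ be the reflection along $r$. An *$r$-string* is a set $P\cap(p+\mathbb Zr)$ with $p\in P$. It is *centered* if it consists of points $q_1,\dots,q_n$ with

$$
q_{k+1}=q_k+r,\qquad q_k\cdot r^\vee=2k-n-1. \tag{5}
$$

A *root system* $\Phi$ is a finite spanning set of nonzero vectors such that $s_r\Phi=\Phi$ and $\rho\cdot r^\vee\in\mathbb Z$ for all $r,\rho\in\Phi$. Its reflections generate the Weyl group $W$. The set $P$ is *saturated* if all $r$-strings are centered for all $r\in\Phi$. This is equivalent to the usual definition of a saturated set of weights [16, §13.4].

We allow both $r$ and $2r$ to be roots. Deleting the doubled roots leaves a reduced root system with the same Weyl group and root lattice. For reduced systems, we use two standard facts [16, §§13, 21; 17, Ch. VIII, §7].

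- **(F1)** Each coset of the root lattice in the weight lattice contains exactly one $W$-orbit on which $|p\cdot r^\vee|\le1$ for all roots $r$. We call it the *minimal orbit*. For irreducible $\Phi$, a nonzero minimal orbit is called *minuscule*.
- **(F2)** The finite saturated sets are the finite unions of weight sets of irreducible finite-dimensional representations of the corresponding Lie algebra.

### C. Equations for the gait parameters

We now show that an invariant family satisfying (A1)–(A3) comes from a root system.

We start with a consequence of reciprocity. Let $J_{pq}=-J_{qp}$ be complex numbers that vanish unless $p-q$ is parallel to $r$, and suppose that $D(p)=\sum_qJ_{pq}$ is affine in $p$. Since $\sum_pD(p)=0$, Eq. (3) gives $D(p)=p\cdot y$ with

$$
y=\sum_pD(p)\,p=\frac12\sum_{p,q}J_{pq}\,(p-q).
$$

This vector is a multiple of $r$. Therefore,

$$
D(p)=c\,p\cdot r^\vee\quad\text{for some }c\in\mathbb C. \tag{6}
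$$

We next separate the links by their frequencies in $x$. Averaging $f_p(x)e^{-i\xi\cdot x}$ over growing cubes in $\mathbb R^d$ gives $\omega_p$ for $\xi=0$. For $\xi\ne0$, it gives

$$
D_\xi(p)=\sum_{(q,m):\ m(p-q)=\xi}\hat G_{pq}(m). \tag{7}
$$

Termwise averaging is allowed because the Fourier series converge absolutely. By invariance, $\omega_p$ and all $D_\xi(p)$ are affine in $p$.

We call $p-q$ a *link vector* if $p\sim q$. It is *primitive* if it is not $m$ times a link vector for any integer $m\ge2$. Let $R=-R$ be the set of primitive link vectors. Every link vector is an integer multiple of a member of $R$.

Fix $r\in R$. Let $j(p)=\hat G_{p,p-r}(1)$ if $p$ and $p-r$ are linked points of $P$, and let $j(p)=0$ otherwise. Only $m=\pm1$ contribute to $D_r$, and (A1) gives $\hat G_{p,p+r}(-1)=-j(p+r)$. Hence Eq. (6) applies:

$$
j(p)-j(p+r)=c\,p\cdot r^\vee\qquad(p\in P). \tag{8}
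$$

The links with vector $\pm r$ divide $P$ into maximal paths $q_1,\dots,q_n$ with $q_{k+1}=q_k+r$, where $n=1$ is allowed. At least one path has $n\ge2$. At its last point, the left side of Eq. (8) is nonzero by (A2), so $c\ne0$.

Summing Eq. (8) along any path now gives $\sum_kq_k\cdot r^\vee=0$. Successive terms differ by $2$, so Eq. (5) holds. Each path thus contains a point with $q\cdot r^\vee\in\{0,1\}$, and a coset of $\mathbb Zr$ has at most one such point. The paths are therefore exactly the $r$-strings. Partial sums of Eq. (8) give

$$
\hat G_{q_{k+1}q_k}(1)=c\,k(n-k)\qquad(1\le k<n), \tag{9}
$$

with the same $c\neq0$ on all $r$-strings. So far, we have not used connectivity.

Since $s_r$ reverses each $r$-string, it permutes $P$. The group $W$ generated by the $s_r$ with $r\in R$ permutes a finite spanning set and is therefore finite. We claim that $\Phi=WR$ is a root system for which $P$ is saturated.

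- It is closed under its own reflections, because $s_{wr}=ws_rw^{-1}$.
- Each $w\in W$ maps $r$-strings to $wr$-strings, so all root strings are centered.
- Each root $\rho$ is a difference of two points of $P$, so Eq. (5) gives $\rho\cdot r^\vee\in\mathbb Z$ for all $r\in\Phi$.
- By connectivity, $P$ lies in one coset of the root lattice $\mathbb Z\Phi$. In particular, $\Phi$ spans $\mathbb R^d$.

Let $R_+$ contain one vector from each pair $\pm r$ in $R$. Parallel roots have ratio $\pm1$, $\pm2$, or $\pm\frac12$, so by primitivity the members of $R_+$ are pairwise nonparallel. Each link thus lies in an $r$-string for exactly one $r\in R_+$.

It remains to treat the higher harmonics and the longer links. On an $r$-string, we define the total coupling across the $k$th gap by

$$
F_k(t)=\sum_{i\le k<l}G_{q_lq_i}\big((l-i)t\big),\qquad F_0=F_n=0.
$$

By (A1), the links parallel to $r$ contribute $F_{k-1}(t)-F_k(t)$ to $f_{q_k}$, where $t=r\cdot x$. This contribution equals $\sum_{m\ne0}D_{mr}(q_k)e^{imt}$, so it is affine on $P$. By Eq. (6), there is a function $g_r$, common to all $r$-strings, such that

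$$
F_{k-1}(t)-F_k(t)=g_r(t)\,q_k\cdot r^\vee=(2k-n-1)\,g_r(t). \tag{10}
$$

Equivalently, $F_k=k(n-k)g_r$.

Conversely, suppose that $R$ lies in a root system for which $P$ is saturated, that $F_k=k(n-k)g_r$, and that $\omega_p$ is affine. Then Eq. (10) holds, and $f_p=\omega_p+\sum_{r\in R_+}g_r(r\cdot x)\,p\cdot r^\vee$ is affine in $p$. We have obtained the classification.

**Theorem 1.** *Assume (A1)–(A3) and normalize the shape by Eq. (3). The family (2) is invariant if and only if the following conditions hold.*

1. *The primitive link vectors belong to a root system $\Phi$, and $P$ is a saturated set in one coset of its root lattice.*
2. *The frequencies have the form $\omega_p=\bar\omega+p\cdot\nu$.*
3. *For each $r\in R_+$, there is a function $g_r$ such that, on every $r$-string $q_1,\dots,q_n$,*

$$
\sum_{i\le k<l}G_{q_lq_i}\big((l-i)t\big)=k(n-k)\,g_r(t)\qquad(1\le k<n). \tag{11}
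$$

*In this case, one can take $\Phi=WR$, and the dynamics on the family is*

$$
\dot\phi=\bar\omega,\qquad \dot x=\nu+\sum_{r\in R_+}g_r(r\cdot x)\,r^\vee. \tag{12}
$$

We assumed no rational relations among the points $p$. Their differences nevertheless lie in a lattice, so the family is a closed torus modulo $2\pi$.

### D. Construction of the networks

We next show that all these shapes occur. Let $P$ be any finite spanning saturated set in one coset of the root lattice of a reduced system $\Phi$. Let $R_+$ be any set of positive roots containing the simple roots. For $r\in R_+$, we link the consecutive points of each $r$-string by

$$
G_{q_{k+1}q_k}=k(n-k)\,g_r, \tag{13}
$$

where $g_r$ is any PCF with a nonzero first harmonic. We define the reverse links by (A1) and take equal frequencies. The family is invariant by Eq. (10), which does not require the normalization (3).

To see that the graph is connected, note that $p$ and $s_rp$ lie on the same string, so each connected component is $W$-invariant. Every root has the form $wr$ with $r$ simple. If $p$ and $p+wr$ belong to $P$, then $w^{-1}p$ and $w^{-1}p+r$ are linked. Points differing by any root therefore lie in the same component.

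If $p\cdot\rho^\vee\ge2$ for a root $\rho$, then $p-\rho$ belongs to $P$ and is shorter than $p$. This descent ends in the minimal orbit of (F1). Every component contains that orbit, so there is only one component.

### E. Stability analysis

For the network (13), the Jacobian of Eq. (1) at a point of the family is

$$
\sum_{r\in R_+}g_r'(r\cdot x)\,L_r, \tag{14}
$$

where $L_r$ is the positive semidefinite Laplacian of the $r$-links with weights $k(n-k)$. If all $g_r'(r\cdot x)$ are negative, connectivity makes this matrix negative definite on the vectors of zero sum.

Suppose that $R_+$ consists only of the simple roots. The Jacobian of the equation for $x$ is $\sum_r2g_r'\,rr^\top/|r|^2$, which is congruent to $\operatorname{diag}(g_r')$ because $R_+$ is a basis. It is negative definite exactly when all $g_r'$ are negative. Thus, in this case, a fixed point of the equation for $x$ is linearly stable if and only if the gait is linearly stable in the full network, up to the common phase shift.

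## III. Networks with Simple Couplings

### A. A common coupling function

We now consider the Kuramoto-type network

$$
\dot\theta_v=\omega+\sum_{u\sim v}a_{uv}\Gamma(\theta_v-\theta_u),\qquad a_{uv}=a_{vu}>0, \tag{15}
$$

with an odd PCF $\Gamma$. We first show that a reduction valid for every odd $\Gamma$ must be affine.

Let $M\subset\mathbb R^N$ be a connected $C^1$ submanifold tangent to $\mathbf 1=(1,\dots,1)$ and to the vector field (15) for every odd PCF. We orient each link $e=(u,v)$ and define $b_e$ by $b_e\cdot\theta=\theta_v-\theta_u$. The vector field is then

$$
\omega\mathbf 1+\sum_ea_e\Gamma(b_e\cdot\theta)\,b_e.
$$

Consider the finitely many closed subsets of $M$ defined by $(b_e\pm b_{e'})\cdot\theta\in2\pi\mathbb Z$, where $e=e'$ is allowed. Their boundaries in $M$ are nowhere dense. Fix $\theta\in M$ outside these boundaries. Let $E$ be the common kernel of those forms $b_e\pm b_{e'}$ whose values at $\theta$ lie in $2\pi\mathbb Z$. These forms are constant on $M$ near $\theta$, so $T_\theta M\subset E$.

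We reorient the links with $b_e\cdot\theta\notin\pi\mathbb Z$ so that this value lies in $(0,\pi)$ modulo $2\pi$, and we group them into classes $C$ of equal value. An odd PCF can be prescribed freely at finitely many points of $(0,\pi)$. Hence each vector $B_C=\sum_{e\in C}a_eb_e$ lies in $T_\theta M$.

Now let $z\in E$ be orthogonal to $T_\theta M$. The number $b_e\cdot z$ is constant on each class, and it is zero because $B_C\cdot z=0$ and the weights are positive. It is also zero on the remaining links, because $2b_e$ is then one of the forms defining $E$. By connectivity, $z$ is a multiple of $\mathbf 1\in T_\theta M$, so $z=0$. Thus $T_\theta M=E$.

There are only finitely many possible spaces $E$. By density, continuity, and connectedness, the tangent space is the same at all points of $M$. Hence $M$ is open in $\theta+E$. On all of $\theta+E$, the vector field is a combination of $\mathbf 1$ and the $B_C$, so this affine space is invariant.

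We next take a single $\Gamma$ with $\hat\Gamma(1)\ne0$ and an unlocked invariant family. For a primitive $r$, Eq. (9) reads

$$
a_{q_{k+1}q_k}\,e^{i(\psi_{q_{k+1}}-\psi_{q_k})}\,\hat\Gamma(1)=c\,k(n-k).
$$

Therefore, there are constants $c_r>0$ and $\chi_r$ such that, on every $r$-string,

$$
a_{q_{k+1}q_k}=c_r\,k(n-k),\qquad \psi_{q_{k+1}}-\psi_{q_k}=\chi_r \pmod{2\pi}. \tag{16}
$$

For any odd $\Gamma$, these links contribute the affine function $c_r\Gamma(r\cdot x+\chi_r)\,p\cdot r^\vee$ to Eq. (4). Deleting them preserves invariance. Since Eqs. (5) and (9) did not require connectivity, we can repeat the argument until no links remain.

**Theorem 2.** *For the connected network (15), the following hold.*

1. *A connected $C^1$ submanifold that is tangent to $\mathbf 1$ and to the vector field for every odd PCF is an open subset of an invariant gait family.*
2. *If $\hat\Gamma(1)\ne0$, an unlocked family is invariant if and only if, for every link vector $r$, all $r$-strings are centered and their consecutive points are linked as in Eq. (16). The family is then invariant for every odd PCF.*

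### B. Uniform coupling strengths

We call a network (1) *uniform* for a family if $|\hat G_{pq}(1)|$ is the same on all links with the same link vector. The network of Ref. [5] is uniform, and so is Eq. (15) on any unweighted graph. We now determine the shapes of the invariant families of uniform networks under (A1)–(A3).

By Eq. (9), for each $r\in R$, the number $k(n-k)$ must be the same for all gaps of all $r$-strings. For $n\ge4$, the first two gaps differ, while $n=2$ and $n=3$ give the values $1$ and $2$. Since $W$ permutes $P$, every root $\rho\in\Phi=WR$ satisfies

$$
P\cdot\rho^\vee\subset\{0,\pm1\}\qquad\text{or}\qquad P\cdot\rho^\vee\subset\{0,\pm2\}. \tag{17}
$$

Let $\Phi_j$ be an irreducible component of $\Phi$, and let $P_j$ be the orthogonal projection of $P$ onto its span.

Suppose first that all roots of $\Phi_j$ are of the first kind in Eq. (17). Then $\Phi_j$ is reduced, since $\rho^\vee=2(2\rho)^\vee$. Each link either acts on the projection by a reflection or leaves it unchanged. By connectivity, $P_j$ is a single orbit, and it is minuscule.

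Suppose instead that $e\in\Phi_j$ is of the second kind. Roots are differences of points of $P$, so $\rho\cdot e^\vee$ is even for every root $\rho$. A root $e'\ne\pm e$ of the same length has $|e'\cdot e^\vee|<2$ and is therefore orthogonal to $e$. The orbit of $e$ is thus an orthogonal frame $X_j=\{\pm e_1,\dots,\pm e_m\}$, which spans the component by irreducibility. In this frame, the points of $P_j$ have coordinates in $\{0,\pm1\}$.

The Weyl group of $\Phi_j$ consists of signed permutations and contains all sign changes. Its action on the axes is transitive and generated by transpositions, so it is the full signed permutation group. Hence, for $i\ne l$, some root $\rho$ is parallel to $e_i+e_l$.

If a point of $P_j$ had nonzero coordinates $i$ and $l$, saturation would put both $e_i+e_l$ and $e_i$ in $P_j$. Their pairings with $\rho^\vee$ are nonzero and have ratio $2$, contrary to Eq. (17). Therefore $P_j=X_j\cup\{0\}$.

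Finally, $P$ is a union of $W$-orbits, which are products of orbits of the components. By saturation, a coordinate in $X_j$ can be replaced by $0$ without leaving $P$. It follows that

$$
P=O_1\times\dots\times O_a\times\bigcup_{S\in K}\big(X_1^S\times\dots\times X_b^S\big),\qquad
X_j^S=\begin{cases}X_j&(j\in S),\\ \{0\}&(j\notin S).\end{cases} \tag{18}
$$

Here $a,b\ge0$, the $O_i$ are minuscule orbits, and $K$ is a collection of subsets of $\{1,\dots,b\}$ that contains the empty set and the singletons and is closed under taking subsets.

Conversely, every set (18) is saturated and lies in one coset if each frame is taken as the short roots of a system of type $B$, with $B_1=A_1$. For each root, the strings with more than one point all have length $2$ or all have length $3$. The weights in Eq. (13) can therefore be scaled to $1$.

**Theorem 3.** *Under (A1)–(A3), the shapes of the invariant families of uniform networks are exactly the sets (18), up to affine transformations. Each of them occurs on a connected unweighted graph, for every odd PCF.*

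Table I lists the minuscule orbits [17] and the graphs obtained by linking all pairs that differ by a root.

**Table I.** Minuscule shapes.

| Root system | $N$ | $d$ | Graph |
|---|---|---|---|
| $A_{m-1}$ | $\binom mk$, $1\le k<m$ | $m-1$ | Johnson graph |
| $B_m$ | $2^m$ | $m$ | cube with the diagonals of its square faces |
| $C_m$ | $2m$ | $m$ | complete graph |
| $D_m$ | $2m$ | $m$ | cocktail party graph |
| $D_m$ | $2^{m-1}$ | $m$ | halved cube |
| $E_6$ | $27$ | $6$ | Schläfli graph |
| $E_7$ | $56$ | $7$ | Gosset graph |

The shapes $\{\pm e_i\}$ and $\{0,\pm e_i\}$ give the known anti-synchrony tori [8,9]. In the first row, the oscillators are the $k$-subsets $S$ of an $m$-set, with $\theta_S=\sum_{i\in S}x_i$. This is a nonlinear counterpart of the familiar lifting of random-walk eigenfunctions to the exclusion process [18]. The last two rows give exact reductions of 27 and 56 identical oscillators to 6 and 7 gait parameters.

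## IV. Results for Legged Robots

### A. Six legs

We now list the shapes in Theorem 1 with $N=6$. We may take $\Phi$ reduced. For irreducible $\Phi$, the standard weight diagrams with two to six distinct weights have the following sizes:

$$
A_1:2,3,4,5,6;\quad A_2:3,6;\quad B_2:4,5;\quad A_3:4,6;\quad C_3:6;\quad A_4:5;\quad A_5:6.
$$

Those in a common coset are nested, so the unions in (F2) add nothing. The six-point sets are an equally spaced segment, a triangle with its edge midpoints, an octahedron ($A_3$ or $C_3$), and a simplex.

Suppose that $\Phi$ is reducible. Each projection $P_j$ is in the list above. If all $P_j$ contain $0$, the components have type $A_1$ or $B_2$. Then $-I\in W$ and the minimal orbit is $\{0\}$, so $N$ is odd, a contradiction.

Hence some component has a nonzero minimal orbit $O$. Let $P'$ be the projection of $P$ onto the other components. The descent of Sec. II D, using only roots of the chosen component, gives $P'\times O\subset P$. Thus $|P'|$ is $2$ or $3$.

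If $|P'|=3$, then $P=P'\times O$ with $|O|=2$. If $|P'|=2$, a reflection exchanges the two points of $P'$ and fixes the chosen component, so $P$ is again a product. In both cases, $P$ is the product of a pair with a three-point segment or a triangle.

We also determine when the equation for $x$ splits into independent scalar equations. By Eqs. (9) and (11), each $g_r$ is nonconstant. If a linear coordinate $\xi\cdot x$ obeys a closed equation, comparison of frequencies in Eq. (12) shows that every $r\in R_+$ is parallel or orthogonal to $\xi$. A basis of such coordinates therefore exists only if $R_+$ is an orthogonal basis. Conversely, the coordinates $r\cdot x$ then decouple. For $d=2$, this means that $\Phi=WR$ has type $A_1\times A_1$, and for $N=6$ the shape is the rectangle.

**Theorem 4.** *Under (A1)–(A3), the shapes of the invariant families of six oscillators are exactly those in Table II. If $d=2$ and the gait dynamics splits into two scalar equations in linear coordinates, then the shape is the rectangle and the graph is the $2\times3$ ladder, possibly with additional links between the front and hind oscillators of the same side.*

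**Table II.** Shapes for six oscillators.

| $d$ | Shape | Reduced root system |
|---|---|---|
| 1 | six equally spaced points | $A_1$ |
| 2 | $2\times3$ rectangle | $A_1\times A_1$ |
| 2 | triangle with its edge midpoints | $A_2$ |
| 3 | triangular prism | $A_1\times A_2$ |
| 3 | octahedron | $A_3$ or $C_3$ |
| 5 | simplex (the whole phase space) | $A_5$ |

Thus, within this class, the demand for two independent equations forces the architecture of Ref. [5], up to the two optional links.

### B. Any number of leg pairs

We next consider a ladder with phases $\theta_{k,\sigma}$, where $k=1,\dots,n$ labels the $n\ge2$ segments and $\sigma=0,1$ labels the sides. We seek invariance of the family $\theta_{k,\sigma}=\phi+\sigma\alpha+k\beta$.

Under (A1) and (A2), Theorem 1 forces all left–right links to carry one function $g_1$ and the $k$th link on each side to carry $w_kg_2$, where $w_k=k(n-k)$, up to additive constants. In particular, *equal couplings along the body are possible only for $n\le3$, that is, for at most six legs*.

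With the lags $\alpha_k=\theta_{k,1}-\theta_{k,0}$ and $\beta_{k,\sigma}=\theta_{k+1,\sigma}-\theta_{k,\sigma}$, we are led to the network

$$
\dot\theta_{k,\sigma}=\omega+(2\sigma-1)g_1(\alpha_k)+w_{k-1}g_2(\beta_{k-1,\sigma})-w_kg_2(\beta_{k,\sigma}). \tag{19}
$$

Terms containing $w_0=w_n=0$ are omitted. We now allow $g_1$ and $g_2$ to have nonzero means, since these only add affine frequencies. For every $n$, the reduced equations are

$$
\dot\alpha=2g_1(\alpha),\qquad\dot\beta=2g_2(\beta). \tag{20}
$$

In the notation of Ref. [5], the hexapod network is the case $n=3$, $g_1=\varepsilon c_1\Gamma_1$, and $g_2=\varepsilon c_2\Gamma_2/2$.

### C. Gait transitions

Finally, we show that Eq. (20) also controls transitions that start outside the family. Assume that each $g_i$ is nonincreasing on a compact interval $I_i$ containing a zero of $g_i$. Assume also that initially all $\alpha_k$ lie in $I_1$ and all $\beta_{k,\sigma}$ lie in $I_2$. We temporarily replace $g_i$ outside $I_i$ by its endpoint values, so that it is Lipschitz and nonincreasing on $\mathbb R$.

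Using $2w_k-w_{k-1}-w_{k+1}=2$, we obtain from Eq. (19)

$$
\begin{aligned}
\dot\alpha_k={}&2g_1(\alpha_k)+w_{k-1}\big[g_2(\beta_{k-1,1})-g_2(\beta_{k-1,0})\big]-w_k\big[g_2(\beta_{k,1})-g_2(\beta_{k,0})\big],\\
\dot\beta_{k,\sigma}={}&2g_2(\beta_{k,\sigma})+\sum_{l=k\pm1}w_l\big[g_2(\beta_{k,\sigma})-g_2(\beta_{l,\sigma})\big]+(2\sigma-1)\big[g_1(\alpha_{k+1})-g_1(\alpha_k)\big].
\end{aligned} \tag{21}
$$

The lags around each square of the ladder satisfy

$$
\beta_{k,1}-\beta_{k,0}=\alpha_{k+1}-\alpha_k. \tag{22}
$$

Suppose that $\alpha_k$ is the largest left–right lag. Then Eq. (22) gives $\beta_{k-1,1}\ge\beta_{k-1,0}$ and $\beta_{k,1}\le\beta_{k,0}$. By monotonicity, $\dot\alpha_k\le2g_1(\alpha_k)$.

Suppose that $\beta_{k,\sigma}$ is the largest lag along the two sides. Then the sum over $l$ in Eq. (21) is nonpositive. Equation (22) gives $(2\sigma-1)(\alpha_{k+1}-\alpha_k)\ge0$, so the last term is also nonpositive. Hence $\dot\beta_{k,\sigma}\le2g_2(\beta_{k,\sigma})$.

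The two maxima are Lipschitz in time and satisfy these differential inequalities almost everywhere. The minima satisfy the reverse inequalities. By scalar comparison, they are bounded by the corresponding solutions of Eq. (20). These solutions stay in $I_1$ and $I_2$, so the modification of $g_i$ has no effect.

**Theorem 5.** *In the network (19), let each $g_i$ be nonincreasing on a compact interval $I_i$ containing a zero of $g_i$, and let $\alpha_k(0)\in I_1$ and $\beta_{k,\sigma}(0)\in I_2$ for all $k,\sigma$. Then, for all $t\ge0$,*

$$
\alpha_-(t)\le\alpha_k(t)\le\alpha_+(t),\qquad\beta_-(t)\le\beta_{k,\sigma}(t)\le\beta_+(t),
$$

*where $(\alpha_-,\beta_-)$ and $(\alpha_+,\beta_+)$ solve Eq. (20) from the smallest and the largest initial lags, respectively.*

The PCFs of Ref. [5] satisfy these hypotheses on $[\pi/3,\pi]$. Their transitions therefore carry over to any number of leg pairs, with the same time course of $\alpha$ and $\beta$. The cost is a largest weight of $\lfloor n^2/4\rfloor$. If Eq. (19) is to approximate a network of limit-cycle oscillators, this strongest link must still be weak.

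## V. Conclusions

For connected reciprocal phase networks with nonzero first harmonics, we showed that the unlocked invariant gait families are described by saturated sets of weights of root systems. The hexapod plane of Ref. [5] is the $2\times3$ weight diagram of $A_1\times A_1$. Its equal couplings are explained by the fact that $k(n-k)$ is constant over the gaps of a string only for $n\le3$. Longer bodies need graded couplings, while uniform couplings lead to the shapes (18).

All results concern the phase equations. We have not classified families with locked groups of oscillators, or networks with nonreciprocal links. Both admit further shapes, as shown below.

## Appendix A: Role of the assumptions

### 1. First harmonics

Place three oscillators at $p=0,1,3$, with reciprocal links $G_{1,0}(\varphi)=4\sin2\varphi$ and $G_{3,1}(\varphi)=5\sin\varphi$. On the family $\theta_p=\phi+px$, the velocity is $\omega+(3p-4)\sin2x$. The family is invariant, but its shape has no reflection symmetry. Only (A2) fails.

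### 2. Reciprocity

Place six oscillators at $(-1,0)$, $(0,0)$, $(1,0)$, $(2,0)$, and $(0,\pm1)$. Couple the points at distance $1$ by $\Gamma_{pq}=a_{pq}\sin$, where

$$
a_{(1,0),(0,0)}=a_{(2,0),(1,0)}=2
$$

and all other directed weights are $1$. On the family $\theta_{(i,l)}=\phi+i\alpha+l\beta$, the velocity is $\omega+i\sin\alpha+l\sin\beta$. This planar shape has four collinear points and is not in Table II. Only (A1) fails.

### 3. Locked pairs

In the preceding example, replace each point $p$ by $m_p$ oscillators, with $m_{(2,0)}=1$, $m_{(1,0)}=2$, and $m_p=4$ otherwise. Link every oscillator at $p$ to every oscillator at a neighboring point $q$ with weight $a_{pq}/m_q$. These weights are symmetric, because $m_pa_{pq}=m_qa_{qp}$. The velocities on the family are unchanged, so the same shape is invariant. Only (A3) fails.

## References

[1] J. J. Collins and I. Stewart, Hexapodal gaits and coupled nonlinear oscillator models, Biol. Cybern. **68**, 287 (1993).

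[2] M. Golubitsky, I. Stewart, P.-L. Buono, and J. J. Collins, A modular network for legged locomotion, Physica D **115**, 56 (1998).

[3] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[4] Z. Aminzare, V. Srivastava, and P. Holmes, Gait transitions in a phase oscillator model of an insect central pattern generator, arXiv:1704.05738.

[5] N. Namura and H. Nakao, A central pattern generator network for simple control of gait transitions in hexapod robots based on phase reduction, arXiv:2404.17139.

[6] I. Stewart, M. Golubitsky, and M. Pivato, Symmetry groupoids and patterns of synchrony in coupled cell networks, SIAM J. Appl. Dyn. Syst. **2**, 609 (2003).

[7] M. T. Schaub *et al.*, Graph partitions and cluster synchronization in networks of oscillators, arXiv:1608.04283.

[8] H. Chiba and D. Pazó, Stability of an $[N/2]$-dimensional invariant torus in the Kuramoto model at small coupling, arXiv:0903.4840.

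[9] J. M. Neuberger, N. Sieben, and J. W. Swift, Synchrony and anti-synchrony for difference-coupled vector fields on graph network systems, arXiv:1805.04144.

[10] E. Nijholt, N. Sieben, and J. W. Swift, Invariant synchrony and anti-synchrony subspaces of weighted networks, arXiv:2206.00094.

[11] S. Watanabe and S. H. Strogatz, Constants of motion for superconducting Josephson arrays, Physica D **74**, 197 (1994).

[12] E. A. Martens and S. Dharmavaram, Lie meets network dynamics: exact macroscopic reductions (finite systems), arXiv:2607.12210.

[13] M. Fiedler, Absolute algebraic connectivity of trees, Linear Multilinear Algebra **26**, 85 (1990).

[14] M. Christandl, N. Datta, A. Ekert, and A. J. Landahl, Perfect state transfer in quantum spin networks, Phys. Rev. Lett. **92**, 187902 (2004).

[15] R. A. Proctor, A Dynkin diagram classification theorem arising from a combinatorial problem, Adv. Math. **62**, 103 (1986).

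[16] J. E. Humphreys, *Introduction to Lie Algebras and Representation Theory* (Springer, 1972).

[17] N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 7–9* (Springer, 2005).

[18] P. Caputo, T. M. Liggett, and T. Richthammer, Proof of Aldous' spectral gap conjecture, arXiv:0906.1238.
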